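# Computational Sample Complexity without Encoding the Seed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decatur, Goldreich and Ron proved that, if one-way functions exist, then the ratio between the number of examples needed to learn a concept class in polynomial time and the number needed with unlimited time can be any admissible function of the dimension and the accuracy. Their concepts combine pseudorandom functions with a sparse encoding of the seeds, which requires an error-correcting code with a secrecy property.

We give a short proof of the same theorem in which no seed is encoded or efficiently recovered. Our class consists of all lookup tables over a coarse partition of the domain, together with pseudorandom lookup tables over a fine one. The efficient learner simply memorizes its sample. Given pseudorandom functions, the only probabilistic tools needed are Markov's inequality and the union bound.

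KEYWORDS: PAC Learning, Sample Complexity, Time versus Data, Pseudorandom Functions.

## 1 Introduction

PERSPECTIVE AND MOTIVATION. A learner that must run in polynomial time may need more examples than one that need not. Decatur, Goldreich and Ron [DGR99] showed that, under the uniform distribution, this loss can be prescribed almost at will, as a function of both the dimension $n$ and the error $\epsilon$.

Their proof splits each concept into three slices. The first holds a pseudorandom function for each scale of $\epsilon$. The second releases the seeds of these functions at a controlled rate. The third fixes the information-theoretic complexity. The main effort goes into the second slice, where a small sample must reveal nothing about a seed, while a sample larger by a constant factor must reveal all of it efficiently. For this purpose they build a randomized variant of Justesen's code. We show that the theorem can be proved without this mechanism.

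Later work established gaps in other settings. Servedio [Ser00] obtained distribution-free gaps for classes of decision lists, and Shalev-Shwartz, Shamir and Tromer [SST12] obtained a gap for agnostic learning. Both assume one-way permutations. Daniely, Linial and Shalev-Shwartz [DLS13] treated halfspaces over sparse vectors under an average-case assumption. Blanc, Koch, Strassle and Tan [BKST25] derived gaps from worst-case hardness, including gaps under the uniform distribution. They too use error-correcting codes, and their tight bounds assume exponential hardness. To our knowledge, none of these works yields the theorem below, and its only previous proof is the original one.

SUMMARY OF THE RESULT. Let $\mathcal C=\bigcup_{n\ge2} C_n$, where $C_n$ is a set of Boolean functions on $\{0,1\}^n$. A *learner* is given $n$ and an integer $1/\epsilon$, and computes a sample size $m(n,\epsilon)$. It then receives that many independent uniform points labeled by a target $f$, and outputs a circuit $h$. It *learns* $f$ if, with probability at least $9/10$, the error $\Pr_x[h(x)\ne f(x)]$ is at most $\epsilon$. We write $\mathrm{ITSC}(n,\epsilon)$ for the sample size needed to learn every $f\in C_n$, and $\mathrm{CSC}(n,\epsilon)$ for the sample size needed to do so in time $\mathrm{poly}(n,1/\epsilon)$. As in [DGR99], the hypothesis is not required to belong to $C_n$.

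**Definition 1.1** (admissible gaps [DGR99]): *A polynomial-time computable function $g(n,\epsilon)\ge1$ is* admissible *if it satisfies the following conditions.*

1. (growth): *For each fixed $\epsilon>0$, it is bounded by a polynomial in $n$.*
2. (monotonicity): *It is non-increasing in $\epsilon$.*
3. (smoothness): *For some integer constant $a\ge1$, we always have $g(n,\epsilon)\le a\cdot g(n,2\epsilon)$.*

Conditions 1–3 give $g(n,\epsilon)\le a^{\lceil\log_2(1/\epsilon)\rceil}g(n,1)\le\mathrm{poly}(n,1/\epsilon)$ for $\epsilon\le 1$. We ignore questions of numerical precision, and regard $n^d\cdot g(n,\epsilon)$ below as computable in time polynomial in $n$ and $\log(1/\epsilon)$.

**Theorem 1.1** (the gap theorem [DGR99]): *Assume that one-way functions exist. For every admissible $g$ and every $k(n,\epsilon)=n^d/\epsilon$ with $d\ge1$, there is a concept class $\mathcal C$ such that*

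$$\mathrm{ITSC}(n,\epsilon)=\Theta(k(n,\epsilon))\qquad\text{and}\qquad \mathrm{CSC}(n,\epsilon)=\Theta(g(n,\epsilon)\cdot k(n,\epsilon)).$$

*Moreover, $\log_2|C_n|=O(n^{d+1})$, and all concepts in $C_n$ have circuits of size $\mathrm{poly}(n)$.*

The original statement asks for $d\ge2$. A single class serves all values of $\epsilon$, and the hidden constants depend only on $a$. We take $\epsilon\le1/4$ throughout, and prove the bounds in the following ranges.

- Both upper bounds hold for every $\epsilon$.
- The lower bound on ITSC holds whenever $k(n,\epsilon)\le2^n$. Some restriction of this kind is unavoidable, and is implicit in [DGR99], since $O(n2^n)$ examples reveal any function completely.
- The lower bound on CSC holds for all $\epsilon\ge1/\mathrm{poly}(n)$ once $n$ is large enough. As in [DGR99, Footnote 4], it extends to smaller $\epsilon$ under a correspondingly stronger assumption (see Remark 3.4).

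TECHNIQUES. Partition the domain into cells, and give each cell one pseudorandom label. An efficient learner can remember the labels of the cells it has seen, and cannot predict the others. Its sample complexity is therefore determined by the sizes of the cells, which we are free to choose. An unbounded learner, on the other hand, can try all seeds.

Both ingredients of this plan appear, separately, in [DGR99], which is the closest earlier work. A pseudorandom table with equal cells proves their distribution-free result (Theorem 1.5 there), which, as they point out, does not give arbitrary admissible gaps. An unrestricted table over geometrically shrinking blocks is their "sample equalizer", and the summation in Item 1 of our Proposition 3.1 follows their analysis of it. Our observation is that it suffices to put pseudorandom labels on such blocks and to let the number of cells per block grow with $g$. Taking a union of two classes then removes the need for slices, and a single prediction test gives both lower bounds.

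That test combines the standard argument about unseen points (cf. [EHKV89]) with Valiant's observation that pseudorandom functions cannot be learned [Val84]. The dependence of a memorizer's error on the cell probabilities is studied by Hutter [Hut21]. Memorization is also paired with pseudorandom functions, for a different purpose, in [BKLST25]. We do not treat the results of [DGR99] on noise and membership queries.

ORGANIZATION. Section 2 states the only result that we use without proof. Section 3 proves Theorem 1.1.

## 2 Cryptographic Tools

As in the original proof, one-way functions enter only through the following theorem.

**Theorem 2.1** (pseudorandom functions [HILL99, GGM86]): *If one-way functions exist, then there are functions $F_s:\{0,1\}^n\to\{0,1\}$, for all $n$ and all $s\in\{0,1\}^n$, with the following properties.*

1. *The value $F_s(x)$ is computable from $s$ and $x$ in polynomial time.*
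2. *For every probabilistic polynomial-time oracle machine $D$,*
$$\Pr[D^{F_s}(1^n)\text{ accepts}]-\Pr[D^{\varphi}(1^n)\text{ accepts}]\;\longrightarrow\;0\qquad\text{as } n\to\infty,$$
*where the seed $s\in\{0,1\}^n$ and the function $\varphi:\{0,1\}^n\to\{0,1\}$ are uniformly distributed.*

## 3 Proof of Theorem 1.1

We abbreviate $g(n,\epsilon)\cdot k(n,\epsilon)$ by $gk$. The *weight* of a subset of $\{0,1\}^n$ is its probability under the uniform distribution.

### 3.1 Motivation: One value of $\epsilon$

For a fixed constant $\epsilon$, cut the domain into about $k$ equal coarse cells, and refine these into about $gk$ equal fine cells. Take all labelings of the coarse cells, and add $2^n$ pseudorandom labelings of the fine cells. The additional concepts are too few to trouble an unbounded learner, which needs $\Theta(k)$ examples with or without them. To an efficient learner they look like arbitrary labelings of the fine cells, so it needs $\Theta(gk)$ examples.

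To handle all $\epsilon$ at once, we arrange that for each $\epsilon$ a region of weight about $\epsilon$ is cut into cells of weight about $1/gk$.

### 3.2 General Construction – All values of $\epsilon$

CELLS AND TABLES. For $i\ge0$, let $M_i$ be the least power of two that is at least $g(n,2^{-i})\cdot k(n,2^{-i})$. Since $n^d\ge2$ and $g$ is monotone,

$$M_0\ge2\qquad\text{and}\qquad M_{i+1}\ge2M_i. \tag{1}$$

For $0\le i\le n$, *block $i$* is the set of $n$-bit strings with exactly $i$ leading zeros. For $x$ in block $i$, let $[x]_g$ be obtained from $x$ by resetting to zero any bits beyond the first $\log_2M_i$. (This is floating-point rounding, with a precision that depends on the exponent.) By Eq. (1) we have $\log_2M_i\ge i+1$, so $[x]_g$ is again in block $i$.

A *$g$-cell* is a maximal set of strings with the same value of $[x]_g$. Thus each cell is a subcube contained in one block, and

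$$\text{every $g$-cell in block $i$ has weight }\max\{1/M_i,\;2^{-n}\}. \tag{2}$$

A *$g$-table* is a Boolean function that is constant on each $g$-cell. Equivalently, it has the form $x\mapsto\varphi([x]_g)$ for some $\varphi:\{0,1\}^n\to\{0,1\}$. These definitions apply in particular to the constant function $1$, which is admissible with $a=1$.

THE CONCEPT CLASS. We define

$$C_n\stackrel{\rm def}{=}\{\text{all $1$-tables}\}\;\cup\;P_n,\qquad\text{where}\quad P_n\stackrel{\rm def}{=}\{\,x\mapsto F_s([x]_g)\;:\;s\in\{0,1\}^n\}.$$

Since $g\ge1$, the $g$-cells refine the $1$-cells, and so every concept in $C_n$ is a $g$-table.

For $i<n$, block $i$ has weight $2^{-i-1}$, and each of its $1$-cells has weight more than $2^{-i-1}/n^d$. Block $n$ is a single point. Hence there are at most $n^{d+1}+1$ $1$-cells, and $\log_2|C_n|=O(n^{d+1})$. Each $1$-table is a DNF formula with at most one term per $1$-cell, and each concept in $P_n$ is computable in polynomial time given its seed. This proves the "moreover" part of the theorem.

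THE ANALYSIS. The *$g$-memorizer* is the algorithm that outputs the indicator function of the union of the $g$-cells that contain a positive example.

**Proposition 3.1** *The following holds for every admissible $g$ and every $\epsilon\le1/4$.*

1. (memorization): *Given $O(gk)$ or more examples of any $g$-table, the $g$-memorizer has error at most $\epsilon$ with probability at least $19/20$.*

2. (prediction): *Let $A$ be a learner whose sample size $m=m(n,\epsilon)$ satisfies*
$$32a^3m\;\le\; gk\;\le\;2^n. \tag{3}$$
*Let $\ell=\lfloor\log_2(1/(4\epsilon))\rfloor$, and consider the following test of a function $f$. Run $A$ on $m$ random examples of $f$ to get $h$, choose $y$ uniformly among the strings that begin with $\ell$ zeros, and accept if $h(y)=f(y)$. Then:*

   (a) *If $A$ learns $f$, the test accepts with probability at least $27/40$.*

   (b) *If $f$ is a uniformly random $g$-table, the test accepts with probability at most $25/40$.*

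**Proof:** *Item 1.* Let $t=\lceil\log_2(40/\epsilon)\rceil$. Since $2^{-t}>\epsilon/2^7$, monotonicity and smoothness give $M_t\le2(2a)^7gk$. Suppose that the sample has size at least $M_t$.

The memorizer errs only on cells that the sample misses. The blocks $i\ge t$ have total weight at most $2^{-t}$. Any other block has index $t-j$ for some $j\ge1$, and has weight at most $2^{j-t}$. By Eqs. (1) and (2), each of its cells has weight at least $2^j/M_t$, and so is missed with probability at most $\exp(-2^j)\le4^{-j}$. The expected error is therefore at most

$$2^{-t}+\sum_{j\ge1}2^{j-t}\cdot4^{-j}\;=\;2\cdot2^{-t}\;\le\;\frac{\epsilon}{20},$$

and Markov's inequality gives the claim.

*Item 2.* We have $4\epsilon\le2^{-\ell}<8\epsilon$. Monotonicity and smoothness give $gk/(8a^3)\le M_\ell\le gk$, so Eq. (3) implies

$$4m\le M_\ell\le2^n.$$

In particular $\ell<n$, by Eq. (1), and $y$ is uniform over a set of weight $2^{-\ell}\ge4\epsilon$.

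(a) A hypothesis with error at most $\epsilon$ is correct on at least $3/4$ of this set. The test therefore accepts with probability at least $\frac9{10}\cdot\frac34=\frac{27}{40}$.

(b) The point $y$ lies in a block $i\ge\ell$, so by Eqs. (1) and (2) its cell has weight at most $1/M_\ell$. The probability that some example falls in this cell is thus at most $m/M_\ell\le1/4$. For any choice of $y$ and of the sample points for which this does not happen, $f(y)$ is an unbiased bit that is independent of all that $A$ sees. The test therefore rejects with probability at least $\frac34\cdot\frac12=\frac{15}{40}$. ■

We now apply the proposition twice, first to the constant function $1$ and then to $g$.

**Lemma 3.2** *The class $\mathcal C$ satisfies $\mathrm{ITSC}(n,\epsilon)=\Theta(k(n,\epsilon))$.*

**Proof:** For the upper bound, take $m=O(k(n,\epsilon))$ examples, where $m$ is large enough for the $1$-memorizer in Item 1 and is at least $(n+3)/\epsilon$. If some concept in $P_n$ agrees with the sample, output it. Otherwise, run the $1$-memorizer.

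Whatever the target is, the probability that some concept in $P_n$ with error above $\epsilon$ agrees with the sample is at most $2^n(1-\epsilon)^m\le e^{-3}<1/20$. (This is the argument of Occam's Razor [BEHW87].) The memorizer is invoked only if the target is a $1$-table, and for such a target the probability of a sample on which it fails is at most $1/20$. The total failure probability is thus at most $1/10$.

For the lower bound, let $k(n,\epsilon)\le2^n$, and suppose that $A$ learns $C_n$ from at most $k(n,\epsilon)/32$ examples. Then Item 2 applies to the constant function $1$. Since $A$ learns every $1$-table, a random $1$-table is accepted with probability at least $27/40$ by Item 2(a). This contradicts Item 2(b). ■

**Lemma 3.3** *The class $\mathcal C$ satisfies $\mathrm{CSC}(n,\epsilon)=\Theta(g(n,\epsilon)\cdot k(n,\epsilon))$.*

**Proof:** Every concept is a $g$-table, so by Item 1 the $g$-memorizer learns $C_n$ from $O(gk)$ examples. It runs in time $\mathrm{poly}(n,1/\epsilon)$, which gives the upper bound.

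For the lower bound, let $A$ be a polynomial-time learner for $\mathcal C$, and let $q$ be a polynomial. By adding a clock, we may assume that $A$ outputs some circuit in polynomial time on every sample. Call $n$ *bad* if Eq. (3) holds for some $\epsilon\in\{1/4,1/5,\dots,1/q(n)\}$.

Consider the following polynomial-time machine $D$, with input $1^n$ and oracle $\varphi$. It searches for the first such $\epsilon$, rejecting if there is none.¹ It then runs the test of Item 2 on the function $f(x)=\varphi([x]_g)$.

Let $n$ be bad. If $\varphi=F_s$, then $f\in C_n$, and $D$ accepts with probability at least $27/40$. If $\varphi$ is uniformly random, then $f$ is a uniformly random $g$-table, and $D$ accepts with probability at most $25/40$. By Theorem 2.1, only finitely many $n$ are bad.

For large $n$, the inequality $gk\le2^n$ holds for all $\epsilon\ge1/q(n)$. Hence, for all large $n$ and all such $\epsilon$, the learner $A$ uses more than $gk/(32a^3)$ examples. ■

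This completes the proof of Theorem 1.1.

**Remark 3.4** (smaller $\epsilon$): For any efficiently computable bound $q$, polynomial or not, the machine $D$ runs in time $\mathrm{poly}(n,q(n))$. If the functions $F_s$ are pseudorandom against such machines, then the same proof gives the lower bound for all $\epsilon\ge1/q(n)$ with $gk\le2^n$. Seeds of any length up to $n^d$ may be used for this purpose. One need only replace $(n+3)/\epsilon$ by $(n^d+3)/\epsilon$ in Lemma 3.2.

¹ This search is the only reason for taking $1/\epsilon$ to be an integer. It can be omitted if $\epsilon=\epsilon(n)$ is any efficiently computable sequence, or if the functions $F_s$ are pseudorandom against polynomial-size circuits.
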